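\documentclass[aps,prx,groupedaddress]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Number of attention heads versus context length:\\ a sharp scaling law in the single-location model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An attention layer can retrieve one relevant token from a long context, but little is known about how many heads this takes. We study the question in the high-dimensional single-location model, where one of $L$ noisy tokens carries a Gaussian spike of variance $\nu$ in each of $F$ latent directions. We first prove that every softmax attention layer with $o(L^{1/\lceil1+\nu\rceil})$ heads fails completely, whatever its weights, its numerical precision and the function applied to the outputs of its heads. For $F\gg\log L$, gated attention succeeds with $L^{1/(1+\nu)+o(1)}$ heads. This exponent is therefore optimal for every integer $\nu$, and we show that it is optimal for every real $\nu$ among gated or noise-tolerant layers. Two layers need only $O(\log L)$ heads. We then compare normalizations. The Bayes-softmax attention needs $L^{1/\nu+o(1)}$ heads, polynomially more than gating. For both we compute the exact phase diagram when $\log L$ is proportional to $F$.
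\end{abstract}

\maketitle

\section{Introduction}

Retrieving a token from the context is one of the basic operations of a transformer. In trained language models it is carried out by a small set of specialized heads \cite{wu}, while many other heads can be pruned at little cost \cite{michel,voita}. Meanwhile contexts keep getting longer, and the number of heads is still chosen by trial. How many heads does a layer need to retrieve a token from a context of length $L$, and how much can be saved by combining the heads in a better way?

Single-location models make this question precise \cite{marion,duranthon}. If the relevant token is marked by one fixed direction, a single head works once the signal exceeds $\sqrt{2\log L}$ \cite{barnfield}. Sagitova, Duranthon and Zdeborov\'a \cite{sdz} let the marking direction change from one sequence to the next, so that several heads are required. They introduced the Bayes-softmax attention, which attains the Bayes risk with one head per point in the support of the signal distribution. For a Gaussian signal this rule asks for infinitely many heads. Their simulations at $L=5$ suggest that a few heads suffice and that the latent dimension does no harm. Their analysis, like the later study of sample complexity \cite{catteau}, keeps the context length, the latent dimension and the number of heads bounded.

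Lower bounds on the number of heads are known for other tasks, and they restrict a second resource as well. Communication arguments bound the product of heads, width and precision \cite{sanford}. Bounds at infinite precision limit the size of the network that reads the heads \cite{kozachinskiy,yu}, its polynomial degree \cite{hsu,rajaraman}, or the rank of the heads \cite{amsel}. With arbitrary token embeddings such a restriction is unavoidable, because one head can then encode the entire input \cite{kozachinskiy}. In the model of \cite{sdz}, scores and values are linear in high-dimensional noisy tokens. We show that in this situation the number of heads is a bottleneck by itself. To our knowledge, no earlier bound on the number of heads grows polynomially with $L$ while leaving width, precision and readout all unrestricted.

The proofs build on several existing ideas. We express the error through a leverage score, and use the fact that a fresh sample has small leverage with respect to independent copies of itself \cite{cohen}. Leverage scores of exponential sums in one variable are studied in \cite{erdelyi}. Writing a vector as a sum of dependent Gaussian vectors is the theme of \cite{song,hua}. Our inequality for log-concave functions is a relative of Nazarov's bound on the Gaussian surface area of polytopes \cite{kos,dns}. Our constructions use Shannon's random covering of the sphere by caps \cite{shannon}, which also underlies filters for nearest-neighbor search \cite{becker}. The main new step is a resampling inequality for exponential sums, Lemma~\ref{lem:resample}, which controls arbitrary cancellations between heads in any dimension.

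We obtain three results.
\begin{itemize}
\item[(i)] Any single attention layer needs of order $L^{1/\lceil1+\nu\rceil}$ heads or more, where $\nu$ is the signal strength. A polynomial lower bound holds for every subgaussian signal, while for the isotropic Gaussian signal two layers need $O(\log L)$ heads.
\item[(ii)] The exact number of heads is $L^{1/(1+\nu)+o(1)}$. This holds for unrestricted readouts when $\nu$ is an integer, and for gated or noise-tolerant readouts at every $\nu>0$.
\item[(iii)] The Bayes-softmax needs $L^{1/\nu+o(1)}$ heads. It reaches the longest context that the Bayes estimator can handle exactly when $\log H$ reaches, to leading order, the mutual information between the spike and the relevant token.
\end{itemize}

\textbf{Notations.} We let $[n]=\{1,\dots,n\}$, and $\be_\ell$ is the $\ell$-th basis vector of $\R^L$. The norm $\|\cdot\|$ is Euclidean, $\preceq$ is the positive semidefinite order, and logarithms are natural. Throughout,
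\[
s=1+\nu,\qquad d(t)=\tfrac12(t-1-\log t).
\]

\section{Task and data model}

The input is a sequence $X\in\R^{L\times D}$ of $L\ge2$ tokens, and the task is to output the one token that carries a signal.

\subsection{Distribution of the sequences}

We use the model of \cite{sdz}. Let $k_1^*,\dots,k_F^*\in\R^D$ be orthonormal spikes. (In \cite{sdz} they are Gaussian and become orthonormal as $D\to\infty$.) For each sequence, draw independently a uniform index $\epsilon\in[L]$, weights $\theta\sim P_\theta$ in $\R^F$, and a matrix $Z\in\R^{L\times D}$ of standard Gaussian entries. Set
\begin{equation}
X_\ell=Z_\ell+\delta_{\ell,\epsilon}\hat k,\qquad \hat k=\sum_{f=1}^F\theta_fk_f^*,\qquad y=X_\epsilon .
\end{equation}
We write $x_\ell=(X_\ell^\top k_f^*)_{f\in[F]}$ for the latent coordinates of a token. The prior is \textbf{Gaussian of strength at most $\nu$} if $P_\theta=\cN(0,\Sigma)$ with $\Sigma\preceq\nu I_F$, and \textbf{isotropic} if $\Sigma=\nu I_F$. Here $\nu>0$.

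The error of an estimator is $\cE=D^{-1}\E\|y-\hat y\|^2$. For the isotropic prior the estimator $\hat y=0$ has error $1+\nu F/D$. When $F\ll D$, an error close to $1$ thus means that nothing is retrieved.

\subsection{Retrieval with attention}
\label{sec:classes}

Head $h\in[H]$ has a key $k_h\in\R^D$ and positional biases $b_{h\ell}\in\R$. Its scores, attention vector $a_h\in\R^L$ and output are
\begin{equation}
\chi_{h\ell}=k_h^\top X_\ell+b_{h\ell},\qquad
a_{h\ell}=\frac{e^{\chi_{h\ell}}}{\sum_{\ell'}e^{\chi_{h\ell'}}},\qquad
o_h=\sum_\ell a_{h\ell}X_\ell .
\end{equation}
All parameters may depend on the spikes and on $P_\theta$. We consider four ways of combining the heads.

\textbf{Arbitrary readout.} Here $\hat y=\Psi(\chi,o_1,\dots,o_H)$ for any measurable function $\Psi$. This covers value and output matrices, attention sinks, subtraction of heads, and a subsequent feed-forward network of any size. It contains the four activations of \cite{sdz}.

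\textbf{Noisy readout.} The same, except that $\Psi$ receives $o_h+\zeta W_h$ in place of $o_h$. The $W_h$ are independent $\cN(0,I_D)$ vectors, and $\zeta>0$ is the noise level.

\textbf{Gated attention.} Here $\hat y=\sum_hg_ho_h$. The gates $g_h\ge0$ are any measurable functions of $\chi$ and $Mo_1,\dots,Mo_H$, for some matrix $M\in\R^{F\times D}$. Uniform averaging and the softmax-1 of \cite{kaul,sdz} are special cases. Unlike the gates of \cite{qiu}, these may look at what the heads return.

\textbf{Bayes-softmax} (B-softmax) \cite{sdz}. This is the gated attention
\begin{equation}
\hat y=\sum_\ell w_\ell X_\ell,\qquad w_\ell=\frac{\sum_he^{\chi_{h\ell}}}{\sum_{h,\ell'}e^{\chi_{h\ell'}}}.
\label{eq:bs}
\end{equation}

The \emph{optimal error} of a class is the infimum of $\cE$ over its members with $H$ heads.

\section{Number of heads}
\label{sec:heads}

Our main result holds for all finite $L,D,F$ and $H$.

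\begin{theorem}[Lower bound for any attention layer]
\label{thm:main}
Let the prior be Gaussian of strength at most $\nu$, and let $p=\lceil1+\nu\rceil$. Every layer with $H$ heads and an arbitrary readout satisfies
\begin{equation}
\cE\ \ge\ 1-\frac HD-(2p-1)\,\frac{H}{L^{1/p}} .
\label{eq:main}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For example, at $\nu=1$ and $H\le D/4$, an error of at most $1/2$ requires $H\ge\sqrt L/12$. The term $H/D$ cannot be dropped, since the scores of $D$ heads determine the whole sequence.

The theorem also applies to standard self-attention read at the last position, with query and key matrices of any rank. Indeed, conditionally on $X_L$ and on $\epsilon\neq L$, this is a layer with fixed keys on $L-1$ tokens. So \eqref{eq:main} holds with $L-1$ in place of $L$ and an overall factor $1-1/L$. Keys that depend on the position, as with rotary encodings, only change $H/D$ into $HL/D$ in the proof.

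\medskip
\textbf{Mechanism.} Most coordinates of the tokens have no influence on the scores. On those coordinates the best readout is a linear combination of the $o_h$. Retrieval therefore requires $\be_\epsilon$ to be close to the span of $a_1,\dots,a_H$. This span cannot be studied one head at a time. With keys $0$ and $\pm\eta k_f^*$ and $\eta\to0$, every head is nearly uniform, yet in the limit the span contains the informative vector $(\|x_\ell\|^2-F)_\ell$.

We use instead that $\varphi(X_\ell)=(e^{k_h^\top X_\ell})_{h\in[H]}$ turns sums into products. The relevant token is a sum of $p$ \emph{dependent} pieces of law $\cN(0,I_D/p)$, while a noise token is a sum of $p$ \emph{independent} such pieces. Since $\varphi$ has only $H$ coordinates, its value on a piece is usually a small linear combination of its values on $O(H)$ fresh copies. Replacing all pieces but one expresses the relevant token through $O(H)^{p-1}$ noise tokens. The span captures on average a fraction at most $H/L$ of each of them, so retrieval needs $H^p\gtrsim L$.

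\medskip
\textbf{Sharp exponent.} The rounding of $1+\nu$ disappears if the layer cannot rely on very precise cancellations.

\begin{proposition}[Noisy and gated layers]
\label{prop:gated}
Let the prior be Gaussian of strength at most $\nu$. Then
\begin{align}
\cE&\ge1-\frac HD-\frac{H}{\zeta^2L^{1/(1+\nu)}}&&\text{for a noisy readout},\\
\cE&\ge1-\frac{H+F}D-\frac{H}{L^{1/(1+\nu)}}&&\text{for gated attention}.
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:logconcave}. To state the matching upper bound, take the isotropic prior with fixed $\nu$, in the limit
\begin{equation}
L\to\infty,\qquad \frac F{\log L}\to\infty,\qquad\frac{H+F}D\to0,\qquad\frac{\log H}{\log L}\to\kappa .
\label{eq:limit}
\end{equation}
We say that a class has \emph{head exponent} $\kappa_c$ if, along every such sequence, its optimal error tends to $1$ when $\kappa<\kappa_c$ and to $0$ when $\kappa>\kappa_c$. For noisy readouts, all asymptotic statements assume $\zeta\to0$ and $\zeta=L^{-o(1)}$.

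\begin{theorem}[Scaling law]
\label{thm:law}
For every $\nu>0$, gated attention and noisy readouts have head exponent $1/(1+\nu)$. For every integer $\nu\ge1$, arbitrary readouts have the same head exponent.
\end{theorem}

Thus $H$ heads support a context of length $H^{1+\nu+o(1)}$, and the transition is all-or-nothing. The proof is in Appendices~\ref{app:construct} and~\ref{app:thresholds}. The optimal layer is simple. Its keys are long random vectors in the latent space, so each head proposes a single token. The gate keeps the proposal with the largest latent norm. For integer $\nu$, no other normalization, value matrix or feed-forward network improves on the exponent of this layer.

\medskip
\textbf{Other priors.} The proof of Theorem~\ref{thm:main} only needs the relevant token to be a sum of dependent Gaussian vectors. Hua, Song and Tudose \cite{hua} proved that every subgaussian vector is such a sum, which gives the following extension.

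\begin{corollary}[Subgaussian signals]
\label{cor:subg}
Suppose that $\E\theta=0$ and $\mathbb P(|u^\top\theta|\ge t)\le2e^{-t^2/(2\nu)}$ for all unit vectors $u$ and all $t>0$. Then \eqref{eq:main} holds with an integer $p\le C(1+\nu)$, where $C$ is a universal constant.
\end{corollary}

\textbf{A second layer.} A few heads are enough to find the position $\epsilon$. What is expensive is to bring the token to the output in the same step. A second layer separates the two operations.

\begin{proposition}[Two layers]
\label{prop:two}
Take the isotropic prior, a constant $C>1/d(s)$, and $F\ge n=\lceil C\log L\rceil$. Let $q$ be the output of the B-softmax with zero biases and the $2n$ keys $\pm\eta k_f^*$, $f\in[n]$. Let $\hat y$ be the output of one softmax head with key $q$ on the same sequence. Then
\[
\lim_{L\to\infty}\ \lim_{\eta\to0}\ \lim_{D\to\infty}\cE=0.
\]
\end{proposition}

The proof is in Appendix~\ref{app:two}. Together with Theorem~\ref{thm:main}, this gives an exponential gap in the number of heads between one and two layers.

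\section{Role of the normalization}
\label{sec:norm}

With unlimited heads the B-softmax represents the Bayes estimator \cite{sdz}. At a given number of heads it is far from the best layer.

\begin{theorem}[Head exponent of the Bayes-softmax]
\label{thm:bs}
For a Gaussian prior of strength at most $\nu$, every B-softmax satisfies
\begin{equation}
\cE\ \ge\ 1+\frac1L-\frac{2H}D-2\Big(\frac{H^\nu}L\Big)^{1/(1+\nu)} .
\label{eq:bsbound}
\end{equation}
For every $\nu>0$, its head exponent is $1/\nu$.
\end{theorem}

Gating therefore multiplies the usable context length by $H^{1+o(1)}$. For $\nu<1$ the B-softmax even needs more heads than there are tokens. The reason is its common denominator. The best score of the relevant token has to exceed $H(L-1)$ noise scores, whereas with a gate it only has to exceed the $L-1$ noise scores of one head.

\medskip
\textbf{Phase diagram.} When $\log L$ is proportional to $F$, the power laws bend and eventually meet the information-theoretic limit. Define
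\[
\alpha_{\rm Bayes}=d(s)=\tfrac12\big(\nu-\log(1+\nu)\big),\qquad R_0=\tfrac12\log(1+\nu),
\]
and, with $\bar R=\min\{R,R_0\}$,
\begin{equation}
\alpha_{\rm gate}(R)=\min\Big\{\frac s2\big(1-e^{-2R}\big),\ \alpha_{\rm Bayes}\Big\},\qquad
\alpha_{\rm B}(R)=\frac s2\big(1-e^{-2\bar R}\big)-\bar R .
\end{equation}

\begin{theorem}[Exact thresholds]
\label{thm:phase}
Take the isotropic prior with fixed $\nu>0$. Let $F\to\infty$ with
\[
\frac{\log L}F\to\alpha\in(0,\infty),\qquad\frac{\log H}F\to R\in[0,\infty),\qquad\frac{H+F}D\to0 .
\]
The optimal error tends to $0$ if $\alpha<\alpha_c$ and to $1$ if $\alpha>\alpha_c$, where
\begin{itemize}
\item[(a)] $\alpha_c=\alpha_{\rm Bayes}$ for the class of all estimators;
\item[(b)] $\alpha_c=\alpha_{\rm gate}(R)$ for gated attention and noisy readouts, and also for arbitrary readouts when $se^{-2R}$ is an integer;
\item[(c)] $\alpha_c=\alpha_{\rm B}(R)$ for the B-softmax.
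\end{itemize}
\end{theorem}

Both theorems are proved in Appendices~\ref{app:logconcave} to~\ref{app:thresholds}. The curve $\alpha_{\rm B}$ increases strictly until it reaches $\alpha_{\rm Bayes}$ at $R=R_0$, and $FR_0$ is the mutual information between $\theta$ and $X_\epsilon$. For a Gaussian prior, the rule of one head per support point thus becomes
\[
H=e^{I(\theta;X_\epsilon)+o(F)}=(1+\nu)^{F/2+o(F)} .
\]
Gated attention reaches the same threshold with $(s/(1+\log s))^{F/2+o(F)}$ heads. Both numbers are exponential in the latent dimension.

\medskip
\textbf{Short contexts.} For the B-softmax, a curse of dimensionality already appears at fixed $L$ when the signal is spread over many weak features.

\begin{corollary}[Many weak features]
\label{cor:short}
Fix $L$ and take the isotropic prior with $F\to\infty$, $\nu\to0$, $\nu\sqrt F\to\infty$ and $(H+F)/D\to0$. If $\nu\log H\to0$, every B-softmax has error at least $1-1/L-o(1)$. For fixed $H$, gated attention achieves an error of at most $2(1-1/L)^H+o(1)$.
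\end{corollary}

The value $1-1/L$ is the limiting error of the plain average of the tokens. At $\nu=F^{-1/3}$, for instance, the B-softmax needs $\exp(\Omega(F^{1/3}))$ heads to beat the average by a constant. Gating reaches any fixed accuracy with a number of heads that does not depend on $F$. This is compatible with the simulations of \cite{sdz}, which combine a short context with a strong signal.

\section{Conclusion and limitations}

In the single-location model, the number of heads of one attention layer must grow as a power of the context length, and neither precision nor a larger readout can replace them. The power is $1/(1+\nu)$ for gated attention and $1/\nu$ for the Bayes-softmax. A second layer reduces it to a logarithm.

One case is not settled. For non-integer $\nu$ and a noiseless arbitrary readout, we only place the exponent between $1/\lceil1+\nu\rceil$ and $1/(1+\nu)$. By Proposition~\ref{prop:gated}, a layer that beat the latter would be destroyed by polynomially small noise on its head outputs.

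Our lower bounds assume that scores and values are affine in the tokens. They do not cover a nonlinear map applied to each token before attention, and they are informative only for $H<D$. Finally, the results concern the best possible parameters. The lower bounds apply to every training algorithm, but we do not show that SGD finds the matching constructions.

\appendix

\section{Proofs of the results}

\subsection{Reduction to the attention weights}

Let $A\in\R^{L\times H}$ have columns $a_1,\dots,a_H$. The \emph{leverage score} $\tau_\ell$ is the $\ell$-th diagonal entry of the orthogonal projector onto the column space of $A$. Let $\pi_\ell=\mathbb P(\epsilon=\ell\mid X)$.

\begin{lemma}[Error and attention weights]
\label{lem:reduce}
For any prior,
\begin{align}
\cE&\ge1-H/D-\E\tau_\epsilon&&\text{for an arbitrary readout},\label{r1}\\
\cE&\ge1-H/D-\E\min\Big\{1,\ \zeta^{-2}\sum_ha_{h\epsilon}\Big\}&&\text{for a noisy readout},\label{r2}\\
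\cE&\ge1-(H+F)/D-\E\min\Big\{1,\ \sum_ha_{h\epsilon}^2/\|a_h\|^2\Big\}&&\text{for gated attention},\label{r3}\\
\cE&\ge1+1/L-2H/D-2\E w_\epsilon&&\text{for the B-softmax},\label{r4}\\
\cE&\ge1-F/D-\E\pi_\epsilon&&\text{for any estimator}.\label{r5}
\end{align}
\end{lemma}

\begin{proof}
Let $U$ be the span of the keys, enlarged in case \eqref{r3} by the rows of $M$. Let the columns of $B\in\R^{D\times D'}$ be an orthonormal basis of $U^\perp$. Condition on $\epsilon$, on $\theta$ and on the projections of all $Z_\ell$ onto $U$. Then $\chi$ and $A$ are fixed, and $G=ZB\in\R^{L\times D'}$ still has independent standard Gaussian entries. Up to a fixed shift, $B^\top y$ is the row $G_\epsilon$.

The head outputs depend on $G$ only through $A^\top G$. Given $A^\top G$, each entry of $G_\epsilon$ has variance $1-\tau_\epsilon$. Hence $\cE\ge(D'/D)\,\E(1-\tau_\epsilon)$, which gives \eqref{r1} because $D'\ge D-H$.

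For a noisy readout, condition also on the projections of the $W_h$ onto $U$. The readout then sees $A^\top G$ plus independent noise of variance $\zeta^2$. With $A_\epsilon\in\R^H$ the $\epsilon$-th row of $A$, the conditional variance becomes
\[
1-A_\epsilon^\top(A^\top A+\zeta^2I_H)^{-1}A_\epsilon\ \ge\ \max\Big\{0,\ 1-\zeta^{-2}\sum_ha_{h\epsilon}^2\Big\}.
\]
Since $a_{h\epsilon}^2\le a_{h\epsilon}$, this gives \eqref{r2}.

For gated attention and the B-softmax, $\hat y=X^\top w$, where $w=\sum_hg_ha_h$ is fixed by the conditioning. Thus $\cE\ge(D'/D)\,\E\|\be_\epsilon-w\|^2$. All gates and attention weights are nonnegative, so $\|w\|^2\ge\sum_hg_h^2\|a_h\|^2$. By Cauchy--Schwarz,
\[
w_\epsilon^2\le\|w\|^2\sum_ha_{h\epsilon}^2/\|a_h\|^2 .
\]
Now $\|\be_\epsilon-w\|^2$ is at least $1-w_\epsilon^2/\|w\|^2$, and equals $1$ if $w=0$. This proves \eqref{r3}. For the B-softmax, $w$ is a probability vector, so $1-2w_\epsilon+1/L\le\|\be_\epsilon-w\|^2\le2$. This proves \eqref{r4}.

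For \eqref{r5}, take instead for $U$ the span of the spikes. Then $XB=G$ is independent of $(\epsilon,x_1,\dots,x_L)$, so $\pi$ depends only on the $x_\ell$ and $\E[B^\top y\mid X]=G^\top\pi$. Hence $\cE\ge(1-F/D)\,\E\|\be_\epsilon-\pi\|^2$. The last expectation is $1-\E\pi_\epsilon$, because $\E\|\pi\|^2=\E\pi_\epsilon$.
\end{proof}

Below, $\E_\ell$ is the expectation given $\epsilon=\ell$, and $\E_0$ is the expectation when all $L$ tokens are pure noise.

\subsection{Lower bound for arbitrary readouts}
\label{app:main}

An \emph{extended norm} on $\R^H$ is a function that is a norm on a subspace and equals $+\infty$ elsewhere. Let $\phi(t)=t/(1+t)$, with $\phi(\infty)=1$. This function is increasing and subadditive on $[0,\infty]$. The next lemma is standard (see \cite{cohen} for the sampling argument).

\begin{lemma}[Leverage scores]
\label{lem:lev}
Consider a matrix with rows $v_1,\dots,v_L\in\R^H$ and leverage scores $\tau_\ell$. Define the extended norms
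\[
N_\ell(v)=\min\Big\{\|c\|:\ v=\sum_{j\ne\ell}c_jv_j\Big\},\qquad\min\emptyset=\infty .
\]
\begin{itemize}
\item[(a)] We have $\sum_\ell\tau_\ell\le H$ and $\tau_\ell=\phi(N_\ell(v_\ell)^2)$.
\item[(b)] Let $v_0,\dots,v_n$ be i.i.d.\ in $\R^H$. With probability at least $1-2H/(n+1)$, one can write $v_0=\sum_{i=1}^nc_iv_i$ with $\|c\|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
The sum of the leverage scores is the rank. Moreover $1-\tau_\ell$ is the squared norm of the projection of $\be_\ell$ onto the subspace $\{c:\sum_jc_jv_j=0\}$. If $c_\ell=0$ on this subspace, then $\tau_\ell=1$ and $N_\ell(v_\ell)=\infty$. Otherwise $1-\tau_\ell$ is the maximum of $c_\ell^2/\|c\|^2$ over the subspace. Normalizing $c_\ell=-1$ shows that this maximum is $1/(1+N_\ell(v_\ell)^2)$. This proves (a).

For (b), the leverage score of $v_0$ among $v_0,\dots,v_n$ has mean at most $H/(n+1)$ by exchangeability. By (a), the required representation fails only if this score exceeds $1/2$. Markov's inequality concludes.
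\end{proof}

\begin{lemma}[Resampling inequality]
\label{lem:resample}
Let $\varphi(z)=(e^{k_h^\top z})_{h\in[H]}$, let $N$ be an extended norm on $\R^H$, and put $T(z)=\phi(N(\varphi(z))^2)$. Let $Y_1,\dots,Y_p$, with $p\ge2$, each have law $\cN(0,I_D/p)$, with any joint distribution. Then for every integer $n\ge1$,
\begin{equation}
\E\,T(Y_1+\dots+Y_p)\ \le\ \frac{2(p-1)H}{n+1}+n^{p-1}\,\E_{z\sim\cN(0,I_D)}T(z).
\end{equation}
\end{lemma}

\begin{proof}
For $2\le j\le p$ and $i\in[n]$, draw $Y_{j,i}\sim\cN(0,I_D/p)$, independently of each other and of $(Y_1,\dots,Y_p)$. For each $j$, the vectors $\varphi(Y_j),\varphi(Y_{j,1}),\dots,\varphi(Y_{j,n})$ are i.i.d. By Lemma~\ref{lem:lev}(b), outside an event of probability at most $2(p-1)H/(n+1)$, we have
\[
\varphi(Y_j)=\sum_{i=1}^nc_{j,i}\,\varphi(Y_{j,i}),\qquad\sum_{i=1}^nc_{j,i}^2\le1,\qquad j=2,\dots,p .
\]
The vector $\varphi(z+z')$ is the coordinatewise product of $\varphi(z)$ and $\varphi(z')$. Multiplying these identities coordinatewise, together with $\varphi(Y_1)$, gives
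\[
\varphi(Y_1+\dots+Y_p)=\sum_{\mathbf i}c_{\mathbf i}\,\varphi(z_{\mathbf i}),\qquad
c_{\mathbf i}=\prod_{j=2}^pc_{j,i_j},\qquad z_{\mathbf i}=Y_1+\sum_{j=2}^pY_{j,i_j},
\]
where $\mathbf i=(i_2,\dots,i_p)$ ranges over $[n]^{p-1}$. We have $\sum_{\mathbf i}c_{\mathbf i}^2\le1$. The triangle inequality and Cauchy--Schwarz therefore yield
\[
N(\varphi(Y_1+\dots+Y_p))^2\le\sum_{\mathbf i}N(\varphi(z_{\mathbf i}))^2 .
\]
Since $\phi$ is increasing and subadditive, $T(Y_1+\dots+Y_p)\le\sum_{\mathbf i}T(z_{\mathbf i})$. On the exceptional event we use $T\le1$. Each $z_{\mathbf i}$ is a sum of $p$ independent vectors of law $\cN(0,I_D/p)$, so it is standard Gaussian. Taking expectations finishes the proof.
\end{proof}

\begin{lemma}[Splitting a Gaussian vector]
\label{lem:split}
Let $m\ge2$, $t>0$ and $V\sim\cN(0,C)$ with $C\preceq m^2tI_D$. On an enlarged probability space, $V$ is the sum of $m$ vectors of law $\cN(0,tI_D)$.
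\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ with law $\cN\big(0,\frac m{m-1}(tI_D-C/m^2)\big)$, independent of $V$, and let $\bar\xi$ be their mean. The vectors $V/m+\xi_j-\bar\xi$ sum to $V$. Each is centered Gaussian with covariance $C/m^2+(tI_D-C/m^2)=tI_D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The relevant token is centered Gaussian with covariance at most $sI_D\preceq pI_D$. By Lemma~\ref{lem:split} with $m=p$ and $t=1/p$, it is a sum of $p$ vectors of law $\cN(0,I_D/p)$.

Rescaling the columns of $A$ does not change its leverage scores. We may thus replace $A$ by the matrix with rows $v_\ell=\Lambda_\ell\varphi(X_\ell)$, where $\Lambda_\ell$ is diagonal with entries $e^{b_{h\ell}}$. Fix $\ell$ and condition on the tokens other than $X_\ell$. They have the same law under $\E_\ell$ and $\E_0$, and under both they are independent of $X_\ell$. By Lemma~\ref{lem:lev}(a), $\tau_\ell=T(X_\ell)$ for the fixed extended norm $N(v)=N_\ell(\Lambda_\ell v)$. Applying Lemma~\ref{lem:resample} and removing the conditioning,
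\[
\E_\ell\tau_\ell\le\frac{2(p-1)H}{n+1}+n^{p-1}\E_0\tau_\ell .
\]
Average over $\ell$, use $\sum_\ell\tau_\ell\le H$, and take $n=\lfloor L^{1/p}\rfloor$. This gives
\begin{equation}
\E\tau_\epsilon\le\frac{2(p-1)H}{n+1}+\frac{n^{p-1}H}L\le(2p-1)HL^{-1/p}.
\label{eq:tau}
\end{equation}
The theorem follows from \eqref{r1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:subg}]
We use \cite[Corollary 1.2]{hua}. It provides a universal $C_0$ with the following property, in every dimension. If $V$ is centered and $\mathbb P(|u^\top V|\ge t)\le2e^{-t^2/2}$ for all unit $u$ and all $t>0$, then $V$ has the law of $C_0(G_1+G_2+G_3)$ for some coupling of three standard Gaussian vectors.

Apply this to $\hat k/\sqrt\nu$ and add the noise $Z_\epsilon$. In law, $X_\epsilon$ is then a sum of four centered Gaussian vectors with covariances at most $\lambda I_D$, where $\lambda=\max\{1,C_0^2\nu\}$. Let $m=\lceil4\lambda\rceil$ and $p=4m$, so that $m^2/p\ge\lambda$. By Lemma~\ref{lem:split}, each of the four is a sum of $m$ vectors of law $\cN(0,I_D/p)$. Hence $X_\epsilon$ is a sum of $p$ such vectors, which is all that the proof of \eqref{eq:tau} uses.
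\end{proof}

\subsection{Lower bounds for noisy, gated and Bayes-softmax layers}
\label{app:logconcave}

\begin{lemma}[Change of variance]
\label{lem:lc}
Let $g:\R^m\to(0,1]$ be smooth and log-concave, and let $I_m\preceq C\preceq sI_m$. Then
\[
\E_{\cN(0,C)}\,g\le\big(\E_{\cN(0,I_m)}\,g\big)^{1/s}.
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $P_t=C^{t-1}$, $\gamma_t=\cN(0,P_t^{-1})$ and $u(t)=-\log\E_{\gamma_t}g\ge0$. Then $\dot P_t=P_t\log C$, so $0\preceq\dot P_t\preceq(\log s)P_t$. Let $\mu_t$ and $V_t$ be the mean and covariance of the probability measure $\rho_t=e^{u(t)}g\,\gamma_t$. Differentiating the Gaussian density gives
\[
\dot u=\tfrac12\tr\big(\dot P_t(V_t-P_t^{-1})\big)+\tfrac12\mu_t^\top\dot P_t\mu_t .
\]
The Brascamp--Lieb inequality \cite{bl} implies that a density $e^{-\Phi}$ with $\nabla^2\Phi\succeq P\succ0$ has covariance at most $P^{-1}$. Thus $V_t\preceq P_t^{-1}$, and $\dot u\le\frac12(\log s)\,\mu_t^\top P_t\mu_t$. By Jensen's inequality and $g\le1$,
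\[
e^{\mu_t^\top P_t\mu_t}\le\E_{z\sim\rho_t}e^{\mu_t^\top P_tz}\le e^{u(t)}\,\E_{z\sim\gamma_t}e^{\mu_t^\top P_tz}=e^{u(t)+\mu_t^\top P_t\mu_t/2}.
\]
Hence $\frac12\mu_t^\top P_t\mu_t\le u(t)$ and $\dot u\le u\log s$. It follows that $u(1)\le s\,u(0)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gated} and of \eqref{eq:bsbound}]
Let $\omega_{h\ell}=e^{\chi_{h\ell}}/\sum_{h',\ell'}e^{\chi_{h'\ell'}}$. Its logarithm is an affine function of $X$ minus a convex one, so $\omega_{h\ell}$ is log-concave. Given $\epsilon=\ell$, the sequence $X$ is centered Gaussian with covariance between $I_{LD}$ and $sI_{LD}$. Lemma~\ref{lem:lc} gives $\E_\ell\omega_{h\ell}\le(\E_0\omega_{h\ell})^{1/s}$. The $HL$ numbers $\E_0\omega_{h\ell}$ sum to one, so by concavity the weights \eqref{eq:bs} satisfy
\begin{equation}
\E w_\epsilon=\frac1L\sum_{h,\ell}\E_\ell\omega_{h\ell}\le\frac{(HL)^{1-1/s}}L=\Big(\frac{H^{s-1}}L\Big)^{1/s}.
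\label{eq:w}
\end{equation}
With \eqref{r4}, this proves \eqref{eq:bsbound}.

The case $H=1$ of \eqref{eq:w} applies to any single softmax head. The vector $(a_{h\ell}^2/\|a_h\|^2)_\ell$ is itself the attention vector of the head with scores $2\chi_{h\ell}$. Therefore
\begin{equation}
\E a_{h\epsilon}\le L^{-1/s},\qquad\E\big[a_{h\epsilon}^2/\|a_h\|^2\big]\le L^{-1/s}.
\label{eq:a}
\end{equation}
Inserting these bounds in \eqref{r2} and \eqref{r3} proves the proposition.
\end{proof}

\subsection{Constructions}
\label{app:construct}

From now on the prior is isotropic. Suppose that $\hat y=X^\top w$, where the probability vector $w$ depends only on $x_1,\dots,x_L$ and on independent randomness. Separating the latent space from its orthogonal complement gives
\begin{equation}
\cE\le\E\|\be_\epsilon-w\|^2+\frac4D\,\E\max_\ell\|x_\ell\|^2=\E\|\be_\epsilon-w\|^2+O\Big(\frac{s(F+\log L)}D\Big).
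\label{eq:upper}
\end{equation}

For $n\le F$, let $\bar x_\ell\in\R^n$ consist of the first $n$ coordinates of $x_\ell$. A noise token satisfies the Chernoff bound $\mathbb P(\|\bar x_\ell\|^2\ge tn)\le e^{-nd(t)}$ for $t>1$. Suppose that $n\to\infty$ and $(\log L)/n\to\alpha<d(s)$. By the law of large numbers and a union bound, for every small enough $\delta>0$ we have, with probability tending to one,
\begin{equation}
\|\bar x_\epsilon\|^2\ge(s-\delta)n,\qquad\max_{\ell\ne\epsilon}\|\bar x_\ell\|^2\le(s-2\delta)n .
\label{eq:gap}
\end{equation}

\begin{lemma}[Random keys]
\label{lem:construct}
Let $n\le F$, $n\to\infty$, $(H+F)/D\to0$, $(\log L)/n\to\alpha>0$ and $\liminf(\log H)/n\ge R$. If $\alpha<\alpha_{\rm B}(R)$, the optimal error of the B-softmax tends to $0$. If $\alpha<\alpha_{\rm gate}(R)$, the same holds for gated attention and for noisy readouts.
\end{lemma}

\begin{proof}
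Either hypothesis forces $R>0$. Take $r\in(0,R)$ and $\delta\in(0,R-r)$, to be specified below, and set
\[
c^2=1-e^{-2r},\qquad t=c\sqrt{(s-\delta)n},\qquad H'=\lceil e^{(r+\delta)n}\rceil .
\]
For large $n$ we have $H'\le H$. Draw $u_1,\dots,u_{H'}$ independently and uniformly on the unit sphere of $\R^n$. Use the keys $k_h=\beta\sum_{f\le n}u_{hf}k_f^*$ with zero biases, and let any remaining heads repeat the first one.

Let $h^*$ maximize $u_h^\top\bar x_\epsilon$. One coordinate of $u_h$ has density proportional to $(1-z^2)^{(n-3)/2}$, so it exceeds $c$ with probability $e^{-rn+o(n)}$. Hence $u_{h^*}^\top\bar x_\epsilon\ge c\|\bar x_\epsilon\|$, except with probability $\exp(-e^{\delta n-o(n)})$. By the law of large numbers, $u_{h^*}^\top\bar x_\epsilon\ge t$ with probability tending to one.

\emph{B-softmax.} Since $\alpha<\alpha_{\rm B}(R)$, we can choose $r$ and $\delta$ such that $\alpha+r+\delta<(s-\delta)c^2/2$. The probability that $u_h^\top\bar x_\ell\ge t$ for some $h$ and some $\ell\ne\epsilon$ is at most $H'Le^{-t^2/2}\to0$. With probability tending to one, the largest of all scores thus belongs to the relevant token alone. On this event $w\to\be_\epsilon$ as $\beta\to\infty$.

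\emph{Gated attention.} Since $\alpha<\alpha_{\rm gate}(R)$, we can choose $r$ and $\delta$ such that $\alpha<(s-\delta)c^2/2$ and \eqref{eq:gap} holds. The vector $u_{h^*}$ is independent of the noise tokens. So the probability that $u_{h^*}^\top\bar x_\ell\ge t$ for some $\ell\ne\epsilon$ is at most $Le^{-t^2/2}\to0$. Let $M$ have rows $k_1^*,\dots,k_n^*$, completed by zeros. Give gate $1$ to the first head $h\le H'$ that maximizes $\|Mo_h\|$, and gate $0$ to all others. As $\beta\to\infty$, each $a_h$ converges almost surely to a basis vector. With probability tending to one, the limit of $a_{h^*}$ is $\be_\epsilon$ and \eqref{eq:gap} holds. On this event the gate eventually selects only heads with limit $\be_\epsilon$, so $w\to\be_\epsilon$.

In both cases, by dominated convergence we can choose $\beta$ along the sequence so that $\E\|\be_\epsilon-w\|^2\to0$. By \eqref{eq:upper}, the error averaged over the $u_h$ tends to zero. Some deterministic choice of the keys does at least as well.

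\emph{Noisy readout.} Apply the same selection rule to the vectors $o_h+\zeta W_h$. Since $\log H'=O(n)$ and $\zeta\to0$, we have $\zeta\max_{h\le H'}\|MW_h\|=o(\sqrt n)$ in probability. This is negligible against the gap of order $\sqrt n$ between the norms in \eqref{eq:gap}, so the selection still succeeds. The noise in the selected output has mean square at most $\zeta^2\,\E\max_{h\le H'}\|W_h\|^2=O(\zeta^2D)$, which changes the error by $o(1)$.
\end{proof}

\subsection{Thresholds}
\label{app:thresholds}

Every class contains an estimator with error at most $1+\nu F/D$, namely $0$ or the plain average of the tokens. To prove that an optimal error tends to $1$, a lower bound is therefore enough.

\begin{proof}[Proof of Theorems \ref{thm:law} and \ref{thm:bs}]
For $\kappa<\kappa_c$, use Theorem~\ref{thm:main}, Proposition~\ref{prop:gated} or \eqref{eq:bsbound}.

Let $\kappa>\kappa_c$, and let $\alpha_*$ stand for $\alpha_{\rm gate}$ or $\alpha_{\rm B}$ according to the class. As $R\to0$, we have $\alpha_{\rm gate}(R)/R\to1+\nu$ and $\alpha_{\rm B}(R)/R\to\nu$. In both cases the limit is $1/\kappa_c$. We can thus fix $R>0$ and $\alpha$ with $R/\kappa<\alpha<\alpha_*(R)$. Put $n=\lceil(\log L)/\alpha\rceil$. By \eqref{eq:limit}, eventually $n\le F$, and $(\log H)/n\to\kappa\alpha>R$. Lemma~\ref{lem:construct} shows that the optimal error tends to zero. This also covers arbitrary readouts, which contain gated attention.
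\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
For $\alpha<\alpha_c$, cases (b) and (c) follow from Lemma~\ref{lem:construct} with $n=F$. In case (a), output the token with the largest $\|x_\ell\|$ and use \eqref{eq:upper} and \eqref{eq:gap}.

Let $\alpha>\alpha_c$. Each bound of Lemma~\ref{lem:reduce} involves the expectation of a function $\psi(\epsilon,X)\in[0,1]$. We must show that $\E\psi\to0$, uniformly over the class. Keep $\psi$ fixed, and for $p\ge1$ let $\E^{(p)}$ denote the expectation in the isotropic model of strength $p-1$. The density of the true law of $(\epsilon,X)$ with respect to this one is
\[
(p/s)^{F/2}\exp\Big(\frac12\Big(\frac1p-\frac1s\Big)\|x_\epsilon\|^2\Big).
\]
Under the true law, its logarithm divided by $F$ converges in probability to $d(s/p)$. So for every $\delta>0$,
\begin{equation}
\E\psi\le o(1)+e^{F(d(s/p)+\delta)}\,\E^{(p)}\psi ,
\label{eq:tilt}
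\end{equation}
where the $o(1)$ does not depend on $\psi$. The bounds \eqref{eq:w} and \eqref{eq:a} hold under $\E^{(p)}$ with $p$ in place of $s$, and \eqref{eq:tau} holds when $p\ge2$ is an integer.

(a) Take $p=1$. Then $\epsilon$ is independent of $X$ under $\E^{(1)}$, so $\E^{(1)}\pi_\epsilon=1/L$. By \eqref{eq:tilt}, $\E\pi_\epsilon\to0$ when $\alpha>d(s)$.

(b) By (a), it remains to treat the case $\frac s2(1-e^{-2R})<\alpha\le\alpha_{\rm Bayes}$. Since $\alpha_{\rm Bayes}<\nu/2$, we then have $p:=se^{-2R}>1$. By \eqref{eq:a}, or by \eqref{eq:tau} for arbitrary readouts, $\E^{(p)}\psi\le e^{F(R-\alpha/p)+o(F)}$. Moreover
\[
d(s/p)+R-\frac\alpha p=\frac1p\Big(\frac s2\big(1-e^{-2R}\big)-\alpha\Big)<0 .
\]
Thus \eqref{eq:tilt} tends to zero for small $\delta$.

(c) If $R\ge R_0$, then $\alpha_{\rm B}(R)=\alpha_{\rm Bayes}$ and (a) applies. Otherwise take again $p=se^{-2R}>1$. By \eqref{eq:w}, $\E^{(p)}w_\epsilon\le e^{F((p-1)R-\alpha)/p+o(F)}$, and
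\[
d(s/p)+\frac{(p-1)R-\alpha}p=\frac{\alpha_{\rm B}(R)-\alpha}p<0 .
\]
We conclude in the same way.
\end{proof}

\subsection{Two layers and short contexts}
\label{app:two}

\begin{proof}[Proof of Proposition \ref{prop:two}]
We have $q=X^\top w$, where $w_\ell$ is proportional to
\[
\sum_{f\le n}\cosh(\eta x_{\ell f})=n+\tfrac12\eta^2\|\bar x_\ell\|^2+O(\eta^4).
\]
The law of $(\epsilon,w)$ does not depend on $D$, and $w$ has almost surely a unique largest entry, at some position $\ell^*$. The scores of the second layer are $XX^\top w$. As $D\to\infty$, $XX^\top/D\to I_L$ in $L^1$. Hence the attention vector of the second layer differs from $\be_{\ell^*}$ by a term that vanishes in probability, and $\cE\to2\,\mathbb P(\ell^*\ne\epsilon)$. As $\eta\to0$, $\ell^*$ converges almost surely to the maximizer of $\|\bar x_\ell\|$. Since $(\log L)/n\to1/C<d(s)$, \eqref{eq:gap} shows that this maximizer is $\epsilon$ with probability tending to one.
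\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:short}]
If $\nu\to0$ and $\nu\log H\to0$, then $(H^\nu/L)^{1/(1+\nu)}\to1/L$. The first claim follows from \eqref{eq:bsbound}.

For the second, use the keys $\beta k_1^*,\dots,\beta k_H^*$ with $\beta\to\infty$, and select the output with the largest norm in the latent space. Given $\epsilon$, the heads choose their tokens independently, and each chooses $\epsilon$ with probability $1/L+o(1)$. The squared norms $\|x_\ell\|^2$ fluctuate by $O(\sqrt F)$, while the mean of $\|x_\epsilon\|^2$ exceeds the others by $\nu F\gg\sqrt F$. So the relevant token has the largest latent norm with probability tending to one. The layer therefore selects a wrong token with probability $(1-1/L)^H+o(1)$, and \eqref{eq:upper} gives the claim.
\end{proof}

\end{document}
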